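\documentclass{article}

\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Short Shadow Vertex Paths by a Packing Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Brunsch and R\"oglin proved that a randomized shadow vertex algorithm connects any two vertices of a polyhedron $P=\{x\in\RR^n : Ax\le b\}$, $A\in\RR^{m\times n}$, by a path of expected length $O(mn^2/\delta^2)$, where $\delta$ measures how far the bases of~$A$ are from being singular. We replace their analysis by one comparison of volumes: every vertex of~$P$ owns a part of a cube of volume less than~$3$, and this part is large if the vertex is likely to be visited. The argument takes half a page, applies to the same algorithm, and gives the stronger bound $14n^3/\delta^2$.

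For integer matrices with sub-determinants of absolute value at most~$\Delta$, the same argument gives the bound $14\Delta^2n^3$ if the algorithm does not normalize the rows.
\end{abstract}

\section{Introduction}

Let $A=[a_1,\dots,a_m]^\T\in\RR^{m\times n}$ and $b\in\RR^m$, and let $x_1$ and $x_2$ be vertices of the possibly unbounded polyhedron $P=\{x\in\RR^n : Ax\le b\}$. The task is to get from $x_1$ to $x_2$ using few edges of~$P$. Following Brunsch and R\"oglin~\cite{BR}, we call an algorithm for this task \emph{efficient} if its running time is polynomial in $m$, $n$, and the number of steps of its output.

\paragraph{Related work}
For general polyhedra, Kalai and Kleitman~\cite{KK} showed that paths of quasi-polynomial length exist. Dyer and Frieze~\cite{DF} constructed paths of polynomial length for totally unimodular~$A$. For integer matrices with sub-determinants of absolute value at most~$\Delta$, Bonifas et al.~\cite{BDEHN} proved the existence of paths of length $O(\Delta^2n^4\log(n\Delta))$.

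Brunsch and R\"oglin~\cite{BR} obtained the constructive bound $O(mn^2/\delta^2)$ for real matrices, where $\delta=\delta(A)$ is the parameter defined in Section~\ref{sec:delta}. They project $P$ onto a random plane and count the slopes of the resulting polygon. Their proof separates the slopes from each other, reconstructs an edge from partial information about the projection, estimates conditional densities, and passes to a limit. Together with Gro{\ss}wendt they extended this method to linear programming~\cite{BGR}.

Dadush and H\"ahnle~\cite{DH} introduced a cleaner, dual analysis, which counts the normal cones crossed by a segment of objective functions. They write the crossing probabilities as integrals over the facets of these cones and compare them with the measures of disjoint shifted cones. Their bound $O(\frac{n^2}{\delta}\log\frac n\delta)$ is smaller than both the bound of~\cite{BR} and ours. It concerns a different algorithm, which uses an exponentially distributed perturbation and concatenates three shadow paths, and it requires two separate crossing estimates.

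Two further ideas are close to our proof. The first is to count the edges of a polygon by dividing its perimeter by a typical edge length. Kelner and Spielman~\cite{KS} did this for the shadow itself, and Black and Criado~\cite{BC} did it in the normal fan, for a uniformly random plane and without prescribed end vertices. The second is the ``good multipliers'' lemma of Bach, Black, Huiberts, and Kafer~\cite{BBHK} (see also~\cite[Theorem~27]{BH}). It says that a segment with a log-Lipschitz random shift meets a slightly inward translate of a cone almost as often as it meets the cone.

\paragraph{Our contribution}
We give a short and self-contained proof of the following theorem about the algorithm of~\cite{BR}.

\begin{theorem}\label{thm:main}
The shadow vertex algorithm is efficient, and it connects any two given vertices of~$P$ by a path of expected length at most $14n^3/\delta^2$.
\end{theorem}

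A polyhedron with a vertex has $m\ge n$, so this contains the bound $O(mn^2/\delta^2)$ of~\cite[Theorem~1]{BR}.

We take the dual viewpoint from~\cite{DH}, the idea of translating into a cone from~\cite{DH,BBHK}, and the idea of counting by length from~\cite{KS,BC}. Our addition is to translate both random objectives at once and to pay for this by slightly enlarging the cube from which their coefficients are drawn. The analysis then reduces to the fact that disjoint subsets of a cube have at most its volume in total. It involves no slopes, conditional densities, surface integrals, or limits, and it uses no result of the papers above.

The same argument improves the bounds $O(\Delta^4mn^4)$ and $O(mn^4)$ that are given in~\cite{BR} for integer and for totally unimodular matrices.

\begin{corollary}\label{cor:integer}
Suppose that $A\in\ZZ^{m\times n}$ and that all sub-determinants of~$A$ have absolute value at most~$\Delta$. Then the expected length of the path is at most $14\Delta^4n^4$. If the algorithm skips the normalization of the rows, it is at most $14\Delta^2n^3$, and hence at most $14n^3$ for totally unimodular~$A$.
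\end{corollary}

For comparison, the bound stated in~\cite{DH} for such matrices is $O(\Delta^2n^3\log(n\Delta))$.

\paragraph{Organization of the paper}
Sections~\ref{sec:algo} and~\ref{sec:degeneracy} recall the algorithm and its implementation. This material is standard and is proved only for completeness. Section~\ref{sec:outline} explains the idea of the analysis, Section~\ref{sec:delta} provides the one property of~$\delta$ that we need, and Section~\ref{sec:analysis} bounds the length of the path.

\section{The Shadow Vertex Algorithm}\label{sec:algo}

We assume that $A$ has no zero rows and that $n\ge2$; for $n=1$ the path has at most one edge. A \emph{basis} is an invertible matrix $B=[a_{i_1},\dots,a_{i_n}]$. It is \emph{tight} at~$x$ if the constraints $i_1,\dots,i_n$ hold with equality at~$x$. Every vertex has a tight basis. We say that $x\in P$ \emph{maximizes} a vector~$z$ if $z^\T x\ge z^\T y$ for all $y\in P$. If $B$ is tight at $x\in P$, then $B^\T(x-y)$ is non-negative and non-zero for every other point $y\in P$. Therefore
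\begin{equation}\label{eq:unique}
  x \text{ is the unique maximizer of } B\alpha \text{ whenever all entries of } \alpha \text{ are positive.}
\end{equation}

\subsection{The Algorithm of Brunsch and R\"oglin}

\begin{algorithm}[ht]
\caption{Shadow vertex algorithm~\cite{BR}}\label{alg}
\begin{algorithmic}[1]
\STATE Scale the inequalities so that $\|a_i\|_2=1$ for all~$i$.\label{line:scale}
\STATE Pick a basis $U$ that is tight at $x_1$ and a basis $V$ that is tight at $x_2$.
\STATE Sample $(\lambda,\mu)$ uniformly from $(0,1]^n\times(0,1]^n$.
\STATE Let $\pi(x)=\bigl(-(U\lambda)^\T x,\ (V\mu)^\T x\bigr)$.
\STATE Follow the upper boundary of $\pi(P)$ from its leftmost point $\pi(x_1)$ to its topmost point $\pi(x_2)$, and list the vertices of $P$ that project onto it.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} traverses the boundary points of $\pi(P)$ that have an outer normal $(-(1-t),t)$ with $t\in[0,1]$. Thus it lists the vertices that maximize
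\[
  z(\lambda,\mu,t)=(1-t)\,U\lambda+t\,V\mu
\]
as $t$ runs from $0$ to~$1$. We call these vertices \emph{visited}. By~\eqref{eq:unique}, the first is $x_1$ and the last is~$x_2$.

\subsection{The Pivot Steps}

The next lemma is the usual justification of the parametric simplex method; compare~\cite{Borgwardt}. It does not require $U$ and $V$ to be tight anywhere. We call $P$ \emph{non-degenerate} if exactly $n$ constraints hold with equality at each vertex. As in~\cite{BR}, the algorithm samples and computes with real numbers.

\begin{lemma}\label{lem:path}
With probability one, the visited vertices, ordered by~$t$, form a path along the edges of~$P$. If $P$ is non-degenerate, each step takes time polynomial in $m$ and~$n$.
\end{lemma}

\begin{proof}
The vector $z_t=z(\lambda,\mu,t)$ is a non-negative combination of the~$a_i$, so its maximizers form a non-empty face~$F_t$. If $\dim F_t\ge2$, then $z_t$ lies in the $(n-2)$-dimensional subspace~$L$ orthogonal to some two-dimensional face. For each of these finitely many subspaces, almost surely $U\lambda\notin L$ and $V\mu\notin L+\RR\,U\lambda$, and then no $z_t$ lies in~$L$. So $\dim F_t\le1$ for all $t\in[0,1]$.

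The optimal value of $z_t$ is the upper envelope of the affine functions $f_x(t)=z_t^\T x$, one for each vertex~$x$. Almost surely these have pairwise distinct values at $t=0$ and at $t=1$. Where the envelope switches from $f_x$ to~$f_y$, the face $F_t$ contains $x$ and~$y$ and is therefore the edge between them. In particular, the successor of~$x$ is the neighbor~$y$ for which $f_y$ overtakes $f_x$ first. In the non-degenerate case $x$ has at most $n$ neighbors, and each is found by a ratio test.
\end{proof}

\section{Degeneracy}\label{sec:degeneracy}

Degeneracy affects only the computation of the path. As in~\cite{BR}, we remove it by perturbing~$b$, here with the lexicographic method~\cite{DOW}. Put $\tilde b_i=b_i$ for the constraints in~$U$ and $\tilde b_i=b_i+\theta^i$ for the others, and let $\tilde P=\{x:Ax\le\tilde b\}$. The number $\theta>0$ is sufficiently small and is handled symbolically. Every non-trivial relation $\sum_i y_ia_i=0$ involves a constraint outside~$U$, so $\sum_i y_i\tilde b_i$ is a non-zero polynomial in~$\theta$. Hence no $n+1$ constraints hold with equality at one point, and $\tilde P$ is non-degenerate. It still has the vertex $x_1$ with tight basis~$U$.

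Starting there, we follow the maximizers of $z_t$ on~$\tilde P$ by Lemma~\ref{lem:path}. The tight basis~$B$ of such a maximizer satisfies $B^{-1}z_t\ge0$, and it remains feasible for $\theta=0$. So it defines a vertex of~$P$ that maximizes~$z_t$. We thus obtain the path on~$P$, possibly with consecutive repetitions of vertices. As in~\cite{BR}, repetitions count as steps. Our bound covers them, because Lemma~\ref{lem:packing} below holds for every right-hand side and so applies to~$\tilde P$.

\section{Outline of the Analysis}\label{sec:outline}

Think of $t$ as time. If every visited vertex stayed optimal for a time of at least~$\e$, there would be at most $1/\e$ of them. A visit to a vertex~$x$ can of course be much shorter. However, if we add a small multiple of the sum of a tight basis of~$x$ to both $U\lambda$ and~$V\mu$, then every visit to~$x$ becomes a long one.

This modification translates $(\lambda,\mu)$ by a vector that depends only on~$x$, so it preserves volume. It changes each of the $2n$ coordinates by $O(1/n)$, so the modified parameters of all vertices lie in one cube of constant volume. Two vertices cannot be uniquely optimal for the same parameters at the same time, and this bounds the expected number of visits.

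\section{The Parameter \texorpdfstring{$\delta$}{delta}}\label{sec:delta}

\begin{definition}
The parameter $\delta=\delta(A)$ is the minimum of $\dist(a,H)/\|a\|_2$, where $a$ is a column of a basis and $H$ is the span of the other columns of that basis. The parameter $\kappa=\kappa(A)$ is the maximum of $\|B^{-1}a_i\|_\infty$ over all bases~$B$ and all indices~$i$.
\end{definition}

The quotient $\dist(a,H)/\|a\|_2$ is the sine of the angle between $a$ and~$H$. So $\delta$ is the parameter of~\cite{BR}, and scaling the rows does not change it. The parameter $\kappa$ is known as the circuit imbalance measure of~$A^\T$ (see~\cite{ENV}, which also relates it to $\delta$ and~$\Delta$). By definition $\kappa\ge1$, and
\begin{equation}\label{eq:kappa}
  \|B^{-1}B'\alpha\|_\infty\le n\kappa
  \qquad\text{for all bases $B,B'$ and all $\alpha\in[0,1]^n$.}
\end{equation}

\begin{lemma}\label{lem:delta}
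If all rows of $A$ have length one, then $\kappa\le1/\delta$.
\end{lemma}

\begin{proof}
Let $a_i=B\alpha$, let $a$ be the $k$th column of~$B$, and let $H$ be the span of the other columns. Then $1\ge\dist(a_i,H)=|\alpha_k|\dist(a,H)\ge|\alpha_k|\,\delta$.
\end{proof}

\section{Analysis}\label{sec:analysis}

\begin{lemma}\label{lem:packing}
Let $b\in\RR^m$ be arbitrary, let $U$ and $V$ be any two bases, and let $(\lambda,\mu)$ be uniform in $[0,1]^{2n}$. The expected number of vertices of~$P$ that maximize $z(\lambda,\mu,t)$ for some $t\in[0,1]$ is at most $14n^3\kappa^2$.
\end{lemma}

\begin{proof}
Put
\[
  \rho=\frac1{4n+2},\qquad \e=\frac{\rho}{2n^2\kappa^2},\qquad Q=[-\rho,1+\rho]^{2n+1},
\]
so that $\vol(Q)=\bigl(1+\frac1{2n+1}\bigr)^{2n+1}<\mathrm e$. For a vertex $x$ define
\begin{align*}
  E_x&=\{(\lambda,\mu)\in[0,1]^{2n} : x\text{ maximizes }z(\lambda,\mu,t)\text{ for some }t\in[0,1]\},\\
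  S_x&=\{(\lambda,\mu,t)\in Q : x\text{ is the unique maximizer of }z(\lambda,\mu,t)\}.
\end{align*}
Both sets are measurable, since $E_x$ is compact and $S_x$ is open in~$Q$. We claim that
\begin{equation}\label{eq:claim}
  \vol_{2n+1}(S_x)\ge2\e\cdot\vol_{2n}(E_x).
\end{equation}

Fix a basis $B$ that is tight at~$x$, and let $s=2n\kappa\e\cdot B\mathbf 1$, where $\mathbf 1$ is the all-ones vector. Take any $(\lambda,\mu)\in E_x$, a time $t\in[0,1]$ at which $x$ maximizes $z(\lambda,\mu,t)$, and any $\tau\in(-\e,\e)$. Consider the point
\[
  q=(\lambda+U^{-1}s,\ \mu+V^{-1}s,\ t+\tau).
\]
By~\eqref{eq:kappa}, the entries of $U^{-1}s$ and $V^{-1}s$ have absolute value at most $2n^2\kappa^2\e=\rho$. Also $|\tau|<\rho$, so $q\in Q$. The objective at~$q$ is
\begin{align*}
  z(q)&=(1-t-\tau)(U\lambda+s)+(t+\tau)(V\mu+s)\\
      &=z(\lambda,\mu,t)+B\alpha,
      \qquad\text{where }\alpha=2n\kappa\e\,\mathbf 1+\tau B^{-1}(V\mu-U\lambda).
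\end{align*}
By~\eqref{eq:kappa} again, $\|B^{-1}(V\mu-U\lambda)\|_\infty\le2n\kappa$, so all entries of $\alpha$ are positive. Now $x$ maximizes $z(\lambda,\mu,t)$, and by~\eqref{eq:unique} it is the unique maximizer of~$B\alpha$. So it is the unique maximizer of their sum, that is, $q\in S_x$. Hence $S_x$ contains an interval of length~$2\e$ above every point of the translate $E_x+(U^{-1}s,V^{-1}s)$, and \eqref{eq:claim} follows by Fubini's theorem.

The sets $S_x$ are pairwise disjoint subsets of~$Q$. The expectation in question is therefore
\[
  \sum_x\vol_{2n}(E_x)\le\frac{\vol(Q)}{2\e}\le\mathrm e\,(4n+2)\,n^2\kappa^2\le14n^3\kappa^2,
\]
where the last step uses $n\ge2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:path} and Section~\ref{sec:degeneracy}, the algorithm efficiently computes a path from $x_1$ to $x_2$. Apply Lemma~\ref{lem:packing} to the normalized system, with the right-hand side~$\tilde b$ if $P$ is degenerate. The expected number of steps is at most $14n^3\kappa^2$, which is at most $14n^3/\delta^2$ by Lemma~\ref{lem:delta}.
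\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:integer}]
By Cramer's rule, each entry of $B^{-1}a_i$ has absolute value at most $\Delta/|\det B|\le\Delta$. So $\kappa\le\Delta$ if Line~\ref{line:scale} is skipped. All rows have length between $1$ and $\sqrt n\,\Delta$, and normalizing multiplies each entry of $B^{-1}a_i$ by a ratio of two such lengths. So $\kappa\le\sqrt n\,\Delta^2$ after Line~\ref{line:scale}. Both bounds now follow as above, since only Lemma~\ref{lem:delta} used that the rows have length one.
\end{proof}

\end{document}
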